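\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\def\pclass{\mbox{\textsc{P}}}
\def\dynamics{\mathbf{d}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large{\bf Threshold-based opinion evolution in undirected graphs:\\ a proof by counting pauses}}

\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a local threshold-based dynamics, the nodes of a graph simultaneously update binary opinions, each using a threshold that depends on its degree and on its current opinion. Di Ianni proved that a finite undirected unsigned graph $G=(V,E)$ of maximum degree $\Delta$ meets at most $4|E|+2|V|+4\Delta(\Delta+1)|V|+2$ opinion configurations under any such dynamics. This paper gives a short proof based on one double count: it happens at most $|E|$ times in all that a node keeps its opinion for a while and then changes it. The proof needs no energy function, no auxiliary graph and no estimate on the thresholds. It yields the smaller bound $2|E|+|V|+2$, and it applies to all finite undirected signed graphs.
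\end{abstract}

\section{Introduction}

When individuals repeatedly revise their opinions in the light of those of their friends and foes, it is natural to ask how long the network can keep producing new opinion configurations. Chatterjee, Ibsen-Jensen, Jecker and Svoboda \cite{Chatterjee2020} gave a polynomial bound for the underpopulation rule in undirected unsigned graphs. Di Ianni \cite[Theorem 3]{DiIanni2022} extended their argument to all {\em local threshold-based} dynamics, a class that includes the deterministic Majority Rule, and obtained the bound
\begin{equation} \label{eq::old}
4|E|+2|V|+4\Delta(\Delta+1)|V|+2
\end{equation}
for undirected unsigned graphs of maximum degree $\Delta$. Both proofs work with identities and inequalities among the numbers of occurrences of short patterns in the histories of the nodes. Structurally balanced signed graphs are considered in \cite{DiIanniGoL}.

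These results belong to an older line of research. Goles and Olivos \cite{GO1980} showed that symmetric threshold networks have no cycles of length greater than two; see also \cite{PS1983} and, for nodes with two thresholds, \cite{KMMK2012}. The standard short proof, which also bounds the time needed to reach the cycle, uses the energy function of Goles, Fogelman-Souli\'e and Pellegrin \cite{GFP1985}, and it can be applied to the present model. One truncates the thresholds and encodes the two thresholds of each node as a weighted loop and a tie-avoiding bias, so that the rule takes the form $\omega_{t+1}=\mathrm{sign}(W\omega_t-\beta)$. One then computes the increment of
$\omega_{t+1}^{\top}W\omega_t-\beta^{\top}(\omega_t+\omega_{t+1})$
and estimates the range of this quantity, loops and biases included. The outcome is a bound of order $|E|+|V|$. By refining the energy method, Spencer \cite{Spencer2016} proved convergence within $2|E|+|V|$ steps for unsigned graphs with a single threshold per node. Another route \cite{ADO2012} transforms the graph twice, to obtain a bipartite graph with a majority rule, and then counts edges.

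\subsection*{Paper contributions}

This paper proves the following theorem, whose bound never exceeds (\ref{eq::old}).

\medskip

\noindent
{\bf Theorem \ref{thm::main}.} {\em Under any local threshold-based dynamics and from any initial configuration, a finite undirected signed graph $G=(V,E,\lambda)$ meets at most $2|E|+|V|+2$ opinion configurations.}

\medskip

As explained above, a bound of this order is available by the energy method. The contribution is the proof, which dispenses with the encoding of the rule, with the energy and with the estimate of its range. It rests on two observations. A node that keeps its opinion for a while and then changes it has gained at least one opponent in the meantime. On the other hand, each edge contributes at most one unit to the sum of all these gains.

Some ingredients have precedents. The closest is the work of Oliveira, Barbosa and Protti \cite{OBP2013} on $k$-reversible processes, in which a node changes state when at least $k$ neighbors disagree with it. They build an energy from the numbers of disagreeing neighbors, using the fact that an edge keeps its status when both or neither of its ends change, and they match the end of a node's inactivity with its beginning. Cancelling a threshold by comparing the two ends of a block of a node's history goes back to the original argument of Goles and Olivos, which uses different blocks. Counting the times $t$ with $\omega_{t-1}\neq\omega_{t+1}$ is the usual last step, as in \cite{Chatterjee2020,DiIanni2022}. What appears to be new is the direct charging argument of Lemma \ref{lemma::pauses}.

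Section \ref{sec::preliminaries} gives the definitions. Section \ref{sec::proof} contains the proof and derives the polynomial-time solvability of the reachability problems for the Majority Rule in undirected signed graphs, announced in \cite[Theorem 2]{DiIanni2022}. The hardness result for directed graphs, also announced there without proof, is not treated here.

\section{Preliminary definitions and notations} \label{sec::preliminaries}

An undirected {\em signed} graph $G=(V,E,\lambda)$ is a finite undirected graph with a sign $\lambda(uv)\in\{-1,1\}$ on each edge $uv$. Unsigned graphs are the case $\lambda\equiv 1$. An {\em opinion configuration} is a map $\omega:V\rightarrow\{-1,1\}$. At $\omega$, a neighbor $u$ of $v$ {\em pushes} $v$ to the opinion $\lambda(uv)\omega(u)$.

A {\em local threshold-based} dynamics $\dynamics$ is given by two arbitrary functions $\theta^+,\theta^-:\mathbf{N}\rightarrow\mathbf{N}$. Let $v$ be a node of degree $k$, and let $P(v)$ be the number of neighbors pushing $v$ to $1$ at $\omega$. In the next configuration $\dynamics(G,\omega)$, the node $v$ has opinion $1$ exactly when
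\[
\omega(v)=1 \mbox{ and } P(v)\geq\theta^+(k), \qquad \mbox{or} \qquad \omega(v)=-1 \mbox{ and } P(v)\geq\theta^-(k).
\]
The deterministic Majority Rule has $\theta^+(k)=\lceil k/2\rceil$ and $\theta^-(k)=\lfloor k/2\rfloor+1$.

Put $\omega_1=\omega$ and $\omega_{t+1}=\dynamics(G,\omega_t)$. The {\em evolution set} is $\mathcal{E}_{\dynamics}(G,\omega)=\{\omega_t: t\geq 1\}$. Since the dynamics is deterministic, the first $|\mathcal{E}_{\dynamics}(G,\omega)|$ configurations are distinct. {\em Step $t$} is the passage from time $t$ to time $t+1$, and $v$ {\em flips} in step $t$ if $\omega_{t+1}(v)\neq\omega_t(v)$.

An edge $uv$ is {\em discordant} at time $t$ if $\lambda(uv)\omega_t(u)\omega_t(v)=-1$, and {\em concordant} otherwise. In an unsigned graph, the discordant edges are those whose ends disagree. Let $c_t(v)$ be the number of discordant edges at $v$ at time $t$. This number is $P(v)$ when $v$ has opinion $-1$, and $k-P(v)$ when $v$ has opinion $1$. So $v$ flips when $c_t(v)\geq\theta^-(k)$ in the first case, and when $c_t(v)\geq k-\theta^+(k)+1$ in the second. Only the following will be used:
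\begin{itemize}
\item[$(*)$] {\em $v$ flips in step $t$ if and only if $c_t(v)$ is at least a certain value, which depends only on $v$ and $\omega_t(v)$.}
\end{itemize}

\section{Local threshold-based dynamics in undirected signed graphs: pauses and the size of the evolution set} \label{sec::proof}

Fix any $T\geq 1$. A {\em pause} of a node $v$ is a maximal interval of times $[a,b]\subseteq[1,T]$, with $a<b$, on which the opinion of $v$ is constant. It is {\em closed} if $b<T$ and {\em open} if $b=T$. Pauses of different nodes are counted separately.

\begin{lemma} \label{lemma::pauses}
In any evolution of an undirected signed graph under a local threshold-based dynamics, there are at most $|E|$ closed pauses.
\end{lemma}
\begin{proof}
Call $c_b(v)-c_a(v)$ the {\em gain} of a pause $[a,b]$ of $v$. If the pause is closed, then $v$ flips in step $b$ but not in step $a$, although $\omega_a(v)=\omega_b(v)$. By $(*)$, its gain is at least $1$. It therefore suffices to show that the gains of the closed pauses add up to at most $|E|$.

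An edge switches between concordant and discordant exactly when one of its ends flips while the other is pausing. Credit the switch to that pause, as $+1$ if the edge becomes discordant and as $-1$ otherwise. The gain of a pause is then the sum of its credits.

Fix an edge, and let $s\in[1,T]$ be the earliest time such that one of its ends has constant opinion on $[s,T]$. A switch in a step $t\geq s$ is credited to the open pause of that end. A switch in a step $t<s$ is credited to a closed pause, because neither end is constant on $[t,T]$. So the closed pauses receive from this edge exactly its switches before time $s$. These alternate in sign, and hence add up to at most $1$.
\end{proof}

\begin{theorem} \label{thm::main}
Let $G=(V,E,\lambda)$ be a finite undirected signed graph, $\omega$ an opinion configuration of $G$, and $\dynamics$ a local threshold-based dynamics. Then
\[ |\mathcal{E}_{\dynamics}(G,\omega)|\leq 2|E|+|V|+2. \]
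\end{theorem}
\begin{proof}
If $1<t<T$ and $\omega_{t-1}(v)\neq\omega_{t+1}(v)$, then $\omega_t(v)$ equals exactly one of these two opinions, so a pause of $v$ begins or ends at $t$. By Lemma \ref{lemma::pauses}, the closed pauses account for at most $2|E|$ such times. The open pauses account for at most $|V|$, since each node has at most one and it ends at $T$. Hence
\begin{equation} \label{eq::count}
\big|\{t: 1<t<T,\ \omega_{t-1}\neq\omega_{t+1}\}\big|\leq 2|E|+|V|.
\end{equation}
For $T=|\mathcal{E}_{\dynamics}(G,\omega)|$ the configurations $\omega_1,\ldots,\omega_T$ are distinct, so (\ref{eq::count}) gives $T-2\leq 2|E|+|V|$.
\end{proof}

This completes the proof of the bound (\ref{eq::old}). As for its algorithmic use, the problems {\sc Reachability}, {\sc ReachTarget} and {\sc ReachEquilibrium} of \cite{DiIanni2022} ask whether the evolution meets, respectively, a given configuration, a configuration in which all nodes of a given set agree, and a fixed point.

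\begin{corollary}
For undirected signed graphs, the three problems are in \pclass\ under any local threshold-based dynamics for which $\theta^+(k)$ and $\theta^-(k)$ are computable in time polynomial in $k$, and in particular under the deterministic Majority Rule.
\end{corollary}
\begin{proof}
Simulate $2|E|+|V|+2$ steps and test each configuration met. By Theorem \ref{thm::main}, none is missed.
\end{proof}

\noindent
{\bf Remarks.}
\begin{enumerate}
\item Inequality (\ref{eq::count}) holds for every $T$, so $\omega_{t-1}=\omega_{t+1}$ for all large $t$. This recovers the classical fact that the final cycle has length at most two.
\item Property $(*)$ was used only to compare the two ends of a single pause. Thus (\ref{eq::count}) remains true if every node has its own thresholds and replaces them arbitrarily after each of its flips.
\item Lemma \ref{lemma::pauses} cannot be improved beyond $|E|-1$ in general. Take the unsigned path $v_1,\ldots,v_n$ with $n\geq 3$, $\theta^+\equiv 0$ and $\theta^-\equiv 1$, and let only $v_1$ start with opinion $1$. For $T=n$, each $v_i$ with $i\geq 3$ has the closed pause $[1,i-1]$.
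\end{enumerate}

\begin{thebibliography}{00}

\bibitem{ADO2012} E.M. Adam, M.A. Dahleh, and A. Ozdaglar. On threshold models over finite networks. arXiv:1211.0654, 2012.

\bibitem{Chatterjee2020} K. Chatterjee, R. Ibsen-Jensen, I. Jecker, and J. Svoboda. Simplified Game of Life: Algorithms and Complexity. In {\em Proceedings of the 45th International Symposium on Mathematical Foundations of Computer Science}, 22:1--22:13, 2020.

\bibitem{DiIanni2022} M. Di Ianni. Opinion Evolution among friends and foes: the deterministic Majority Rule - extended abstract. arXiv preprint, November 2022.

\bibitem{DiIanniGoL} M. Di Ianni. Game of Life-like Opinion Dynamics: Generalizing the Underpopulation Rule. {\em AppliedMath}, 3, 2022.

\bibitem{GFP1985} E. Goles Chacc, F. Fogelman-Souli\'e, and D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. {\em Discrete Applied Mathematics}, 12(3), 261--277, 1985.

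\bibitem{GO1980} E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. {\em Discrete Mathematics}, 30, 187--189, 1980.

\bibitem{KMMK2012} C.J. Kuhlman, H.S. Mortveit, D. Murrugarra, and V.S. Anil Kumar. Bifurcations in Boolean networks. In {\em AUTOMATA 2011}, DMTCS Proceedings AP, 29--46, 2012.

\bibitem{OBP2013} L.I.L. Oliveira, V.C. Barbosa, and F. Protti. An energy function and its application to the periodic behavior of $k$-reversible processes. arXiv:1311.6126, 2013.

\bibitem{PS1983} S. Poljak and M. S\r{u}ra. On periodical behaviour in societies with symmetric influences. {\em Combinatorica}, 3, 119--121, 1983.

\bibitem{Spencer2016} G. Spencer. Sticky seeding in discrete-time reversible-threshold networks. {\em Discrete Mathematics and Theoretical Computer Science}, 2016. arXiv:1507.00691.

\end{thebibliography}

\end{document}
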